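# List Rounding for Pooled Inverse Optimization: Sharp Sample Sizes for Recovering the Optimal Vertex

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal vertex of a linear program with $m$ known constraints and an unknown cost is observed repeatedly, with centered noise of finite variance. The rounding of Ahmadi, Ganjkhanloo, and Ghobadi (2026) recovers this vertex and its cone of compatible costs with probability $1-\delta$ from $16\sigma^2/(\delta r^2)$ observations. Here $\sigma^2$ is the trace of the noise covariance and $r$ is the smallest positive slack at the vertex. Under the same assumptions, we show that
$$O\Big(\frac{\nu^2\log m}{r^2}+\frac{\nu^2\log(1/\delta)}{\Delta^2}+\log\frac m\delta\Big)$$
observations suffice, where $\nu^2$ is the largest eigenvalue of the covariance and $\Delta\ge r$ is the distance to the nearest other vertex. The estimator needs none of $\nu,r,\Delta$ and runs in time polynomial in the input size and $1/\delta$. If $r$ is known, the first two terms hold with any constant above 8 for large $m$. The constant 8 is optimal in the second term for every estimator. If learning with errors is hard, it is optimal in the first term for every polynomial-time estimator, even on instances where one observation identifies the vertex.

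## 1. Introduction

Inverse optimization asks which objectives explain an observed decision (Ahuja and Orlin 2001). For a linear program whose optimum is a vertex, the answer is the cone spanned by the active constraint normals. This cone is discontinuous in the decision, so an accurate estimate of the decision is not enough. The active constraints must be found exactly.

Ahmadi et al. (2026) study this problem when one decision is measured many times. Their pooled inverse optimization (PIO) fits a single point to the data. A second stage sorts the constraints by slack and intersects the first $n$ independent ones. Their exact-recovery result (Theorem 6) bounds the failure probability of this rounding by $16\sigma^2/(Kr^2)$ for $K$ observations.

Part of this bound can be improved with existing tools. Estimating each slack by the method of Lee and Valiant (2022) and taking a union bound reduces the sample size to about $8\nu^2\log(m/\delta)/r^2$. We take this as the benchmark. It is still governed by $r$, which one nearly active constraint can make arbitrarily small while all other vertices remain far away.

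We go beyond it by comparing groups of constraints. Any $2t$ constraints can be split into two halves whose total slacks are easy to compare, because the signal grows like $t$ and the noise only like $\sqrt t$. Each comparison excludes one activity pattern on those constraints. At most $m^{2t}$ active sets survive all exclusions, and a tournament selects among the corresponding vertices. We call this *list rounding*.

### 1.1. Contributions

**1. A stronger recovery theorem.** In polynomial time for each fixed $t$, list rounding replaces $\sigma^2$ by $\nu^2$ and makes the sample size logarithmic in $1/\delta$. It also replaces $r$ by $\min\{\sqrt{2t-1}\,\bar r_t,\Delta\}$, where $\bar r_t$ is the mean of the $t$ smallest positive slacks. A guarded version recovers the whole cone even when the decision is not a vertex (Theorem 1).

**2. The leading constant.** When $r$ is known, the benchmark improves to about $8\nu^2\big(\log m/r^2+\log(1/\delta)/\Delta^2\big)$ (Theorem 2). No method that scores the constraints separately and sorts them can achieve this (Proposition 1).

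**3. Matching lower bounds.** The second term is statistically necessary (Proposition 1). Under standard complexity assumptions, the first term is necessary in polynomial time even for widely separated vertices, and the trade-off between running time and confidence has the right order (Theorem 3).

### 1.2. Relevant Literature

Aswani et al. (2018) establish consistency for inverse optimization with noisy data, and Gupta and Zhang (2022) fit a common vertex to replicated measurements. Ahmadi et al. (2026) is the closest work, and we adopt its model. Curtis et al. (2025) study active-set identification when the problem functions are noisy.

For a scalar mean under finite variance, sharp or nearly sharp bounds are due to Catoni (2012), Lee and Valiant (2022), Degenne and Mathieu (2024), van Parys and Zwart (2026), and Rubtsov (2026). We claim nothing new about that problem. We use the median of means (Nemirovsky and Yudin 1983), the Lee–Valiant estimator, and tournaments as in Lugosi and Mendelson (2019). A tournament over all vertices already gives a bound in terms of $\Delta$, but it can take exponential time.

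Our other tools also have precedents. The splitting argument is the one behind margin bounds on the Vapnik–Chervonenkis dimension (see Bartlett and Shawe-Taylor 1999). Obtaining a short list by excluding one pattern per tuple appears in complexity theory (Beigel et al. 1995). Counting classifiers through mistake bounds follows Zhang (2002).

Gaps between statistical and efficient sample sizes go back to Decatur et al. (1999); Blanc et al. (2025) derive them from NP-hardness. Our reductions use the lossy-mode argument of Peikert and Waters (2011) and the grouping argument of Pătraşcu and Williams (2010).

## 2. Setting: Slack Margins and Vertex Separation

### 2.1. Forward Problem and Observations

The forward problem minimizes $\theta^\top x$ over
$$\Omega=\{x\in\mathbb R^n:a_i^\top x\ge b_i,\ i\in[m]\},$$
where $m\ge2$ and every $a_i\ne0$. The normalized slacks are $s_i(x)=(a_i^\top x-b_i)/\|a_i\|$. Norms are Euclidean and logarithms are natural. A point $z\in\Omega$ has active set $I(z)=\{i:s_i(z)=0\}$. It is optimal exactly for the costs in $\mathcal K(z)=\operatorname{cone}\{a_i:i\in I(z)\}$.

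**Assumption 1.** The observations are $x^k=z_0+\xi^k$, $k=1,\dots,K$, where $z_0$ is optimal for some nonzero cost. The $\xi^k$ are i.i.d. with mean zero and finite covariance matrix $\Sigma$.

This is the squared-loss assumption of Ahmadi et al. (2026). Put $\sigma^2=\operatorname{tr}\Sigma$ and $\nu^2=\lambda_{\max}(\Sigma)$. Then $\nu^2\le\sigma^2$, and $\sigma^2=n\nu^2$ for isotropic noise.

Let $\bar r_t$ be the mean of the $t$ smallest positive slacks at $z_0$, counted with multiplicity, and let $r=\bar r_1$. If fewer than $t$ constraints are inactive, set $\bar r_t=\infty$. When $z_0$ is a vertex, let $\Delta$ be its distance to the nearest other vertex ($\infty$ if there is none), and define the *margin of order $t$* by
$$\rho_t=\min\{\sqrt{2t-1}\;\bar r_t,\ \Delta\}.$$
Every other vertex activates a constraint that is inactive at $z_0$, so $\Delta\ge r$. Hence $r=\rho_1\le\rho_2\le\cdots$, and $\rho_t=\Delta$ once $2t-1\ge\Delta^2/r^2$.

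### 2.2. The Limits of Sorting

Under the squared loss, PIO returns a point $\hat z$ nearest to the centroid $\bar x$ among the points of $\Omega$ with an active constraint. Two-stage PIO scans the rows by increasing $s_i(\hat z)$, skips dependent rows, and intersects the first $n$ it keeps. A *row-by-row rounding* performs the same scan with scores of any kind, provided the score of row $i$ depends only on $s_i(x^1),\dots,s_i(x^K)$. The benchmark is of this type. Write $\bar\Phi$ for the standard normal upper tail.

**Proposition 1.**

*(i) Let the noise be $\mathcal N(0,\nu^2I)$. Given two vertices at distance $\Delta$, every estimator fails at one of them with probability at least $\bar\Phi(\Delta\sqrt K/(2\nu))$. Failure probability $\delta$ at both therefore requires $K\ge(8-o(1))\nu^2\log(1/\delta)/\Delta^2$ as $\delta\to0$.*

*(ii) For any $\Delta\ge r>0$, there is a polyhedron with two vertices, both with these values of $r$ and $\Delta$, on which every row-by-row rounding obeys (i) with $r$ in place of $\Delta$.*

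*(iii) On $[0,r]^n$, for every $K$ and $\nu$, there is noise with $\Sigma\preceq\nu^2I$ under which two-stage PIO misses the vertex $0$ with probability at least $\frac1{2e}\min\{1,n\nu^2/(Kr^2)\}$.*

Part (i) is the classical two-point bound. Parts (ii) and (iii) show that the results below require a new estimator. All proofs are in the electronic companion.

## 3. List Rounding

### 3.1. Formulation and Size

Fix positive integers $t$ and $q$ with $K\ge4q-2$. Form two groups of $2q-1$ batches each. The batches are disjoint and contain $B=\lfloor K/(4q-2)\rfloor$ observations. For an affine function $g$, let $\operatorname{med}_j(g)$ be the median of its values at the batch centroids of group $j$.

Split each $T\subseteq[m]$ of size $2t$ into halves $T^+$ and $T^-$ of size $t$, chosen to minimize the norm of the gradient of
$$g_T(x)=\sum_{i\in T^+}s_i(x)-\sum_{i\in T^-}s_i(x).$$
This choice does not depend on the data. For points $v\ne w$, let $g_{vw}(x)=\|x-w\|^2-\|x-v\|^2$, which is also affine.

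**Definition 1 (List rounding of order $t$).**

1. *Screening.* For each $T$, put $E_T=T^+$ if $\operatorname{med}_1(g_T)>0$, and $E_T=T^-$ otherwise. Call $J\subseteq[m]$ *admissible* if $J\cap T\ne E_T$ for every $T$. The list $\mathcal L$ consists of the vertices with admissible active sets.
2. *Selection.* Let $v$ be the member of $\mathcal L$ with $\operatorname{med}_2(g_{vw})>0$ for every other $w\in\mathcal L$, if there is one. There is at most one, since $g_{wv}=-g_{vw}$.
3. *Guard.* Given a tolerance $\tau>0$, put $\hat I=\{i:\operatorname{med}_1(s_i)<\tau\}$. If $v$ exists and $I(v)\subseteq\hat I$, report $\tilde z=v$ and $\tilde{\mathcal K}=\mathcal K(v)$. Otherwise let $\tilde z$ be the projection of $\bar x$ onto $\{z\in\Omega:\hat I\subseteq I(z)\}$, and let $\tilde{\mathcal K}=\operatorname{cone}\{a_i:i\in\hat I\}$. If $\hat I$ or this face is empty, report $\hat z$ and $\mathcal K(\hat z)$ instead.

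Screening says that the half with the larger estimated slack cannot be exactly the active part of $T$. For $t=1$ it compares two slacks, as sorting does.

**Proposition 2 (Size).** *For every data set, $|\mathcal L|\le\sum_{j<2t}\binom mj$. Given the batch centroids, screening and selection take $m^{4t}\operatorname{poly}(n,m,q)$ arithmetic operations, whatever the value of $K$.*

### 3.2. Statistical Guarantees

The event $v\ne z_0$ includes the case in which $v$ does not exist.

**Theorem 1 (Exact recovery).** *Let Assumption 1 hold.*

*(i) If $z_0$ is a vertex, then*
$$\mathbb P(v\ne z_0)\le m^{2t}\Big(\frac{16\nu^2}{B\rho_t^2}\Big)^q.\tag{1}$$

*(ii) Given $\delta\in(0,1)$, take $t=\lceil\log(1/\delta)/\log m\rceil$ and $q=\lceil\log(m^{2t}/\delta)\rceil$, so that $m^t\le m/\delta$. If $z_0$ is a vertex, then $\mathbb P(v\ne z_0)\le\delta$ whenever*
$$K\ge660\,\nu^2\max\Big\{\frac{\log m}{\bar r_t^{\,2}},\frac{\log(m/\delta)}{\Delta^2}\Big\}+12\log\frac m\delta.\tag{2}$$
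*The maximum is at most $\log m/r^2+\log(1/\delta)/\Delta^2$.*

*(iii) Put $\pi=m\big(4\nu^2/(B\tau^2)\big)^q$. If $z_0$ is a vertex, then $\tilde z=z_0$ and $\tilde{\mathcal K}=\mathcal K(z_0)$, except with probability at most $\pi$ plus the right side of (1).*

*(iv) If $z_0$ is not a vertex and $\tau\le r/2$, then with probability at least $1-\pi$, both $\tilde{\mathcal K}=\mathcal K(z_0)$ and $\|\tilde z-z_0\|\le\|\bar x-z_0\|$.*

The gain over the benchmark can be arbitrarily large already at $t=2$. The quantity $\bar r_2$ is at least half the second-smallest positive slack, so a single nearly active constraint no longer controls the bound unless it creates a nearby vertex.

For asymptotic statements, fix $t$ and $q\ge3$ and take $\tau=K^{-1/4}$. The failure probabilities in (iii) and (iv) are then $O(K^{-q/2})$, which is summable. Almost surely, $\tilde z\to z_0$ and the reported cone equals $\mathcal K(z_0)$ for all large $K$, whether or not $z_0$ is a vertex. In comparison, Ahmadi et al. (2026) bound the failure probability of their guard by $2/\log K+o(1)$, and at a non-vertex they prove only containment of the reported cone in the true one.

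**Remark 1.** Bound (2) is not smaller than $16\sigma^2/(\delta r^2)$ on every instance. Its constant is larger, its last term remains when the noise is negligible, and $\log m$ can exceed $\sigma^2/(\delta\nu^2)$ when the constraints are very numerous.

### 3.3. The Leading Constant

Theorem 1 loses constant factors by using medians and by reserving half the data for selection. Both losses can be removed if a lower bound on $r$ is available. Few vertices with large slack margin lie near $z_0$ (Lemma EC.3), so comparisons with them can reuse the screening data.

**Theorem 2 (Sharp constants).** *For every $\eta>0$ there is a constant $C$ with the following property. Let Assumption 1 hold, let $z_0$ be a vertex, and let $m\ge C$. A variant of list rounding, given $\delta\in(0,1)$ and a number $r_0\in(0,r]$, returns $z_0$ with probability at least $1-\delta$ whenever*
$$K\ge(8+\eta)\,\nu^2\Big(\frac{\log m}{r_0^2}+\frac{\log(1/\delta)}{\Delta^2}\Big)+C\log\frac m\delta.\tag{3}$$
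*It uses neither $\nu$ nor $\Delta$ and takes $(m/\delta)^C\operatorname{poly}(n,m,K)$ operations.*

With $r_0=r$, the leading term of (3) agrees with the benchmark when $\Delta=r$ and decreases as $\Delta$ grows. By Proposition 1(i), the constant 8 in the confidence term cannot be lowered.

## 4. Computational Lower Bounds

Can $r$ be removed from (3) altogether? Call an instance *separated* if $z_0$ is a vertex, all its positive slacks equal 1, and $\Delta\ge2^m$. Such instances are statistically trivial. By Markov's inequality, the vertex nearest to $x^1$ is $z_0$ with probability at least $1-4^{1-m}n\nu^2$. We show that they remain hard for efficient estimators under the following assumptions.

**Assumption 2 (Learning with errors).** For every integer $a\ge1$ there are an efficiently computable, polynomially bounded modulus $p=p(d)>d^a(2d+1)$ and a law $\chi_d$ on the integers in $[-d,d]$ with the following property. No randomized polynomial-time algorithm distinguishes, with constant advantage for all large $d$, the $d^a$ pairs
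$$(\gamma_i,\ \gamma_i^\top\omega+e_i\bmod p)$$
from independent uniform elements of $\mathbb Z_p^{d+1}$. Here $\omega$ and the $\gamma_i$ are uniform in $\mathbb Z_p^d$, $e_i\sim\chi_d$, and all are independent.

This is the standard decision version with polynomial modulus (Regev 2009).

**Assumption 3 (Randomized exponential time hypothesis).** For some $c_0>0$, 3-SAT on $k$ variables has no bounded-error randomized algorithm with running time $O(2^{c_0k})$.

**Theorem 3 (The slack term is computationally necessary).** *Fix a rational $\nu>0$, and let $L$ denote the input length.*

*(i) Let Assumption 2 hold and let $\eta\in(0,8)$. For every randomized polynomial-time estimator, there are separated instances with arbitrarily large $m$ and noise $\mathcal N(0,\nu^2I)$ on which it fails with probability greater than $1/2$ for every $K\le(8-\eta)\nu^2\log m$.*

*(ii) Let Assumption 3 hold. There is $c>0$, independent of $\nu$, such that the following is true for each integer $t\ge1/c$. For every randomized estimator with running time $O(L^{ct})$, there are separated instances with arbitrarily large $m$ and $\lambda_{\max}(\Sigma)=\nu^2$ on which it fails with probability greater than $\frac13(1+t/\nu^2)^{-K}$ for every $K\le m$.*

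On separated instances with $\delta=1/2$, Theorem 2 needs $((8+\eta)\nu^2+C+o(1))\log m$ observations. Since $\nu$ can be arbitrarily large, part (i) shows that 8 is the exact constant for polynomial time.

Part (ii) limits the decay of the failure probability in time $L^{ct}$ to the rate $t/\nu^2$ per observation. For $\nu^2\ge t$ and large $m$, bound (1) with batches of size about $44\nu^2/t$ attains a constant multiple of this rate in time $L^{O(t)}$.

## 5. Conclusion

The cost of recovering an optimal vertex efficiently has two parts. Confidence is paid for at the scale $\Delta$ of the distance between vertices. The slack $r$ enters only through a term that does not depend on the confidence level, and that term cannot be removed in polynomial time under Assumption 2.

Several questions remain. First, Theorem 2 needs a lower bound on $r$, whereas Theorem 1 does not. Second, the lower bounds match the two main terms of (3) separately, which leaves a factor of up to two when they are comparable. Third, we have not optimized the additive term $\log(m/\delta)$, which matters when the noise is small. Finally, the results are theoretical, and we have not tested list rounding numerically.

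---

# Electronic Companion

## EC.1. Proofs

We use four published results.

- **(F1)** Suppose a family of subsets of $[m]$ omits at least one trace on every set of size $d$. Then it has at most $\sum_{j<d}\binom mj$ members (the Sauer–Shelah lemma; Sauer 1972).
- **(F2)** For each $\epsilon>0$ there is $C_1$ with the following property (Lee and Valiant 2022, Theorem 1). Suppose $\log(1/\alpha)\ge C_1$ and $k\ge C_1\log(1/\alpha)$. Given only $\alpha$ and $k$ i.i.d. real observations of finite variance $V$, their polynomial-time estimator of the mean has squared error at most $2(1+\epsilon)V\log(1/\alpha)/k$ with probability at least $1-\alpha$.
- **(F3)** Under Assumption 3 there is $c_1>0$ such that Subset Sum with $k$ integers of $O(k)$ bits has no bounded-error algorithm with running time $O(2^{c_1k})$. This follows from the sparsification lemma (Impagliazzo et al. 2001) and the textbook reduction from 3-SAT.
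- **(F4)** Give the elements of $[k]$ independent uniform weights in $[2k]$. Any nonempty family of subsets then has a unique member of least weight with probability at least $1/2$ (Mulmuley et al. 1987).

Write $\ell=\log(1/\delta)$ and $N=\sum_{j\le2t}\binom mj$. Then $N\le m^{2t}$. Indeed, sending a sequence in $[m]^{2t}$ to its set of entries is onto the nonempty sets of size at most $2t$, and it is not injective.

**Proof of Proposition 1.** (i) Under the uniform prior on the two vertices, the Bayes rule chooses the one nearer to $\bar x$. Its error is $\bar\Phi(\Delta\sqrt K/(2\nu))$. The second claim follows from $\log\bar\Phi(y)\sim-y^2/2$.

(ii) Take $\Omega=\{0\le x_1\le r,\ x_2\ge Mx_1\}$ with $r\sqrt{1+M^2}=\Delta$. Its vertices are $(0,0)$ and $(r,Mr)$, and each has one positive slack, equal to $r$. The first two rows are parallel. The scan therefore keeps the third row and whichever of the first two comes earlier. The output depends only on the first coordinates of the observations, whose means differ by $r$. Now argue as in (i).

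(iii) Let $p=\min\{1/K,n\nu^2/(K^2r^2)\}$. Let $\xi^k$ be uniform on $\{\pm Kre_1,\dots,\pm Kre_n\}$ with probability $p$, and zero otherwise. Its mean is zero and $\Sigma=pK^2r^2I/n\preceq\nu^2I$. With probability $Kp(1-p)^{K-1}/2\ge Kp/(2e)$, exactly one noise vector is nonzero and it has the plus sign. Then $\bar x$ is a vertex $re_i$, and both stages of PIO return it. ∎

**Proof of Proposition 2.** Let $\mathcal F_j$ be the family of $J\subseteq[j]$ such that $J\cap T\ne E_T$ for every $T\subseteq[j]$ of size $2t$. By (F1), $|\mathcal F_j|\le\sum_{i<2t}\binom mi$. The admissible sets form $\mathcal F_m$, and a vertex is determined by its active set. This proves the size bound.

Each member of $\mathcal F_{j+1}$ restricts to a member of $\mathcal F_j$. We can therefore build $\mathcal F_{j+1}$ by testing at most $2m^{2t}$ extensions against at most $m^{2t}$ conditions. For each $J\in\mathcal F_m$, Gaussian elimination and a check of all slacks decide whether $J$ is the active set of a vertex. Choosing each split takes at most $2^{2t}\le m^{2t}$ trials, and selection takes at most $m^{4t}$ medians. ∎

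**Lemma EC.1 (Signs of medians).** *Let $g$ be a fixed affine function with $g(z_0)\ne0$. For $j=1,2$,*
$$\mathbb P\big(g(z_0)\operatorname{med}_j(g)\le0\big)\le\Big(\frac{4\nu^2\|\nabla g\|^2}{B\,g(z_0)^2}\Big)^q.$$

*Proof.* At a batch centroid, $g$ has mean $g(z_0)$ and variance at most $\nu^2\|\nabla g\|^2/B$. By Chebyshev's inequality, it vanishes or has the wrong sign with probability at most $p=\nu^2\|\nabla g\|^2/(Bg(z_0)^2)$. The event in question requires this in at least $q$ of $2q-1$ independent batches. Its probability is at most $\binom{2q-1}qp^q\le(4p)^q$. ∎

Call $T$ *critical* if $I(z_0)\cap T$ equals $T^+$ or $T^-$. This property does not depend on the data.

**Lemma EC.2 (Balanced splits).** *If $T$ is critical, then $g_T(z_0)$ is positive when $I(z_0)\cap T=T^-$ and negative otherwise, and*
$$\frac{\|\nabla g_T\|^2}{g_T(z_0)^2}\le\frac4{(2t-1)\bar r_t^{\,2}}.$$
*Moreover, $g_{z_0w}(z_0)>0$ and $\|\nabla g_{z_0w}\|^2/g_{z_0w}(z_0)^2=4/\|w-z_0\|^2$ for every $w\ne z_0$.*

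*Proof.* Let $u_i=a_i/\|a_i\|$, and let $(\varepsilon_i)_{i\in T}$ be uniform among sign vectors with sum zero. For $i\ne j$ we have $\mathbb E\varepsilon_i\varepsilon_j=-1/(2t-1)$. Hence
$$\mathbb E\Big\|\sum_{i\in T}\varepsilon_iu_i\Big\|^2=2t-\frac{\|\sum_{i\in T}u_i\|^2-2t}{2t-1}\le\frac{4t^2}{2t-1}.$$
The minimizing split therefore has $\|\nabla g_T\|^2\le4t^2/(2t-1)$.

If $T$ is critical, one half has zero slack at $z_0$ and the other consists of $t$ distinct inactive rows. This gives the stated sign and $|g_T(z_0)|\ge t\bar r_t$.

Finally, $\nabla g_{z_0w}=2(z_0-w)$ and $g_{z_0w}(z_0)=\|w-z_0\|^2$. ∎

**Proof of Theorem 1.** (i) Put $\alpha=(16\nu^2/(B\rho_t^2))^q$. The equality $I(z_0)\cap T=E_T$ can hold only if $T$ is critical and $g_T(z_0)\operatorname{med}_1(g_T)\le0$. By Lemmas EC.1 and EC.2,
$$\mathbb P(z_0\notin\mathcal L)\le\binom m{2t}\alpha.$$
Now condition on the first group, which fixes $\mathcal L$, and suppose $z_0\in\mathcal L$. The second group is independent of the first. For each other $w\in\mathcal L$, the same lemmas and $\|w-z_0\|\ge\Delta$ give $\mathbb P(\operatorname{med}_2(g_{z_0w})\le0)\le\alpha$. If none of these events occurs, then $v=z_0$. By Proposition 2, the total failure probability is at most $N\alpha\le m^{2t}\alpha$.

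(ii) The choice of $t$ gives $\ell\le t\log m\le\ell+\log m$. Also $4q-2\le8t\log m+4\ell+2$ and $2\le3\log m$. Therefore
$$4q-2\le\min\{15t\log m,\ 12\log(m/\delta)\}.$$
Since $t\le2t-1$, condition (2) implies $K\ge(4q-2)(1+44\nu^2/\rho_t^2)$. Thus $B\ge\max\{1,44\nu^2/\rho_t^2\}$. As $16/44<1/e$, the right side of (1) is at most $m^{2t}e^{-q}\le\delta$. The last claim follows from $\bar r_t\ge r$ and $\Delta\ge r$.

(iii) Apply Lemma EC.1 to $\tau-s_i$ for each $i\in I(z_0)$. With probability at least $1-\pi$, we get $I(z_0)\subseteq\hat I$. If also $v=z_0$, the guard accepts $v$.

(iv) Apply the lemma to $\tau-s_i$ for every $i\in[m]$. Since $\tau\le r/2$, each of these functions has absolute value at least $\tau$ at $z_0$. Hence $\hat I=I(z_0)$ with probability at least $1-\pi$. On this event the rows in $\hat I$ have rank less than $n$, so the guard accepts no vertex. The set $\hat I$ is nonempty by Assumption 1, and its face contains $z_0$. Thus $\tilde{\mathcal K}=\mathcal K(z_0)$. The distance bound holds because projection onto a closed convex set is nonexpansive. ∎

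Let $V(r_0)$ be the set of vertices whose positive slacks are all at least $r_0$.

**Lemma EC.3 (Few vertices are close).** *Let $z_0\in V(r_0)$, $\epsilon\in(0,1/2)$, and $\beta\ge\max\{\epsilon^{-2}\log8,\ (1-\epsilon)^{-2}\log(4m)\}$. Then*
$$\sum_{w\in V(r_0)\setminus\{z_0\}}\exp\big(-\beta\|w-z_0\|^2/r_0^2\big)\le1.$$

*Proof.* We encode each $w$ by a word. Let $H_i=\{s_i\le0\}$ for $i\in I(w)$ and $H_i=\{s_i\ge r_0\}$ otherwise. All these half-spaces contain $w$. Start at $y=z_0$ and repeat the following.

1. If some $s_i(y)$ lies in $(\epsilon r_0,(1-\epsilon)r_0)$, take the first such $i$. Write a bit saying whether $i\in I(w)$, and project $y$ onto $H_i$.
2. Otherwise let $J=\{i:s_i(y)\le\epsilon r_0\}$. If $J=I(w)$, stop. If not, write the first index $i$ at which $J$ and $I(w)$ differ, and project $y$ onto $H_i$.

A projection lowers $\|y-w\|^2$ by at least $\operatorname{dist}(y,H_i)^2$. This is at least $\epsilon^2r_0^2$ in step 1 and at least $(1-\epsilon)^2r_0^2$ in step 2. So the procedure stops. If a bit costs $\epsilon^2$ and an index costs $(1-\epsilon)^2$, the word costs at most $\|w-z_0\|^2/r_0^2$.

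Given $y$, the next letter determines the half-space. The word therefore determines the final $y$, hence $I(w)$, hence $w$. It is nonempty because the initial $J$ is $I(z_0)\ne I(w)$. Summing over all nonempty words bounds the sum in the lemma by
$$\sum_{j\ge1}\big(2e^{-\beta\epsilon^2}+me^{-\beta(1-\epsilon)^2}\big)^j\le\sum_{j\ge1}2^{-j}=1.\qquad∎$$

**Proof of Theorem 2.** Choose $\epsilon\in(0,1/4)$ so small that
$$8(1+\epsilon)\max\Big\{\frac{2+\epsilon}{2-\epsilon},\frac1{(1-\epsilon)^3}\Big\}\le(1-2\epsilon)(8+\eta).\tag{EC.1}$$
Put
$$\Lambda=\log\frac m\delta,\qquad t=\Big\lceil\frac{\Lambda}{\epsilon\log m}\Big\rceil,\qquad\alpha_0=\frac{\delta}{2m^{2t}},\qquad\beta=\frac{\log(4m)}{(1-\epsilon)^2}.$$
Then $t\ge1/\epsilon$, $t\log m\le2\Lambda/\epsilon$, and $\log(1/\alpha_0)\le(2+\epsilon)t\log m$. For $C$ large, $m\ge C$ implies $\beta\epsilon^2\ge\log8$ and $\beta+\log2\le(1-\epsilon)^{-3}\log m$.

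*The estimator.* Use groups of $K_2=\lceil\epsilon K\rceil$ and $K_1=K-K_2$ observations. For $C$ large, $K_1\ge(1-2\epsilon)K$. Replace the medians by the estimator of (F2), applied to the values $g(x^k)$.

Screen on group 1 at level $\alpha_0$, and discard listed vertices outside $V(r_0)$. Order each remaining pair $v,w$ lexicographically. Declare $v$ the winner if the estimate of $g_{vw}(z_0)$ is positive, and $w$ otherwise. With $D=\|v-w\|$, compute this estimate as follows.

- A pair is *far* if $D^2>3tr_0^2/\epsilon$. Use group 2 at level $\alpha_0$.
- Otherwise the pair is *near*. Use group 1 at level $\alpha_D=\frac\delta2\exp(-\beta D^2/r_0^2)$.

Return the vertex that wins all its comparisons, if there is one. The operation count follows as in Proposition 2, because $m^{4t}\le(m/\delta)^{8/\epsilon}$.

*Individual tests.* Distinct members of $V(r_0)$ have $D\ge r_0$. So every level $\alpha$ used satisfies $\log m\le\log(1/\alpha)\le C_2\Lambda$, where $C_2$ depends only on $\epsilon$. For $C$ large, (F2) therefore applies to every test. A test of a fixed $g$ on $k$ observations finds the sign of $g(z_0)$ with probability at least $1-\alpha$ provided that
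$$k>2(1+\epsilon)\nu^2\,\frac{\|\nabla g\|^2}{g(z_0)^2}\log\frac1\alpha.\tag{EC.2}$$

Let $S=\nu^2(\log m/r_0^2+\ell/\Delta^2)$, so that $K>(8+\eta)S$ by (3). We check (EC.2) in the three relevant cases, using Lemma EC.2.

- *Critical sets.* Since $2t-1\ge(2-\epsilon)t$ and $\bar r_t\ge r_0$, the right side is at most $8(1+\epsilon)\frac{2+\epsilon}{2-\epsilon}S$. This is less than $K_1$ by (EC.1).
- *Far pairs containing $z_0$.* The right side is at most $\frac83(1+\epsilon)(2+\epsilon)\epsilon S\le8\epsilon S<K_2$.
- *Near pairs containing $z_0$.* Here $D\ge\Delta\ge r_0$, so $\log(1/\alpha_D)/D^2\le\ell/\Delta^2+(\beta+\log2)/r_0^2$. The right side is at most $8(1+\epsilon)(1-\epsilon)^{-3}S$, which is less than $K_1$ by (EC.1).

*Union bound.* As in Theorem 1(i), screening and the far comparisons contribute at most $N\alpha_0\le\delta/2$, because group 2 is independent of the list. For the near comparisons, sum over all $w\in V(r_0)$ near $z_0$, whether listed or not. This set is deterministic, so reusing group 1 is harmless. By Lemma EC.3, the sum of the levels is at most $\delta/2$. Outside these events, $z_0$ is listed and wins every comparison. ∎

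Both parts of Theorem 3 use the same construction. Given a polytope $P$ with $0/1$ vertices and an integer vector $h$, let
$$\Omega(P,h)=\{(x,y):x\in P,\ y\ge2^mh^\top x\},$$
where $m$ counts the rows of $P$ and the new row. This set is the image of $P\times[0,\infty)$ under an invertible linear map. Its vertices are therefore $z(u)=(u,2^mh^\top u)$ for the vertices $u$ of $P$. The new row is active at each of them, and the other slacks are those of $P$. Hence $z(u)$ gives a separated instance if the positive slacks of $u$ equal 1 and no other vertex $u'$ has $h^\top u'=h^\top u$.

**Proof of Theorem 3.** (i) Suppose the claim fails for an estimator $\mathcal A$. Then on every sufficiently large separated instance, $\mathcal A$ succeeds with probability at least $1/2$ for some $K\le(8-\eta)\nu^2\log m$. We build a distinguisher for Assumption 2 with $a=\lceil40/\eta\rceil$.

*The distinguisher.* Put $k=d^a$, $P=[0,1]^k$, and $m=2k+1$. Add $d+1$ to the last coordinate of each input pair, obtaining $c_1,\dots,c_k\in\mathbb Z_p^{d+1}$. Draw $u$ uniformly from $\{0,1\}^k$. Let $H_i\in\{0,\dots,p-1\}^{d+1}$ represent $(1-2u_i)c_i$ modulo $p$. Let $h_i$ be the integer whose digits in base $kp$ are the entries of $H_i$. Subset sums of the $h_i$ involve no carries and lie in $\{0,\dots,R-1\}$, where $R=(kp)^{d+1}$.

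Fix an efficiently computable integer $K_0$ between $(8-\eta)\nu^2\log m$ and $(8-\eta/2)\nu^2\log m$. For each $K\le K_0$, generate $K$ Gaussian observations of $z(u)$ and run $\mathcal A$ on $\Omega(P,h)$. Accept if some run returns $z(u)$. This takes polynomial time, since the polynomially many bits read by $\mathcal A$ can be sampled with negligible statistical error.

*Structured input.* Suppose $u'$ differs from $u$ on a nonempty set $J$ and $h^\top u'=h^\top u$. Since there are no carries, $\sum_i(u'_i-u_i)H_i=0$. On $J$ we have $u_i'-u_i=1-2u_i$, so $\sum_{i\in J}c_i\equiv0\pmod p$. Taking the inner product with $(-\omega,1)$ gives
$$\sum_{i\in J}(e_i+d+1)\equiv0\pmod p.$$
This sum lies between $1$ and $k(2d+1)<p$, a contradiction. The instance is therefore separated, and the distinguisher accepts with probability at least $1/2-o(1)$.

*Uniform input.* Now $h$ is independent of $u$. Given $h$ and the first $k$ coordinates of the observations, the Bayes rule estimates each $u_i$ separately. It recovers $u$ with probability $(1-\varphi)^k$, where
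$$\varphi=\bar\Phi\big(\sqrt K/(2\nu)\big)\ge m^{-1+\eta/16-o(1)}.$$
One rule based on these data guesses $h^\top u$ uniformly among $R$ values, simulates the last coordinates, and runs $\mathcal A$. Its success probability is at least $1/R$ times that of $\mathcal A$. Thus each run of $\mathcal A$ succeeds with probability at most $Re^{-k\varphi}$.

By the choice of $a$, $k\varphi\ge d^2$ for large $d$, whereas $\log(K_0R)=O(d\log d)$. The acceptance probability tends to zero, which contradicts Assumption 2.

(ii) Take $c=c_1/5$ with $c_1$ from (F3), and suppose the claim fails for some $t\ge1/c$ and some estimator $\mathcal A$. Then on every sufficiently large separated instance with $\lambda_{\max}(\Sigma)=\nu^2$, some $K\le m$ gives failure probability at most $\frac13(1+t/\nu^2)^{-K}$.

*Unique solutions.* Consider a Subset Sum instance with $k$ items, target $W$, and exactly one solution. Divide the items into $t$ classes of nearly equal size. Introduce a nonnegative variable for each subset of each class, and require the variables of each class to sum to one. Writing each equation as two inequalities defines a polytope $P$, a product of simplices. Let $h$ record the total weight of each subset.

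The solution corresponds to the only vertex $u$ with $h^\top u=W$. Its positive slacks equal 1, and $\|u\|^2=t$. So $z(u)$ gives a separated instance on $\Omega(P,h)$, with $m=\Theta(2^{k/t})$.

Let each observation be $(\zeta u,2^mW)$, where $\zeta=0$ with probability $\nu^2/(\nu^2+t)$ and $\zeta=(\nu^2+t)/t$ otherwise. Then $\mathbb E\zeta=1$ and $\operatorname{Var}\zeta=\nu^2/t$. The noise is therefore centered, with $\lambda_{\max}(\Sigma)=\nu^2$.

All $K$ observations equal $(0,2^mW)$ with probability $(1+t/\nu^2)^{-K}$. Hence, for some $K\le m$, $\mathcal A$ returns $z(u)$ from this constant sample with probability at least $2/3$. The constant sample can be written down without knowing $u$, and the input has $O(m^3)$ bits. Trying every $K\le m$ and checking the outputs finds the solution with probability at least $2/3$ in time
$$O(m^{1+3ct}+m^4)=O(2^{4ck}).$$

*General instances.* Draw weights $w_i$ as in (F4). Replace each item $y_i$ by $(2k^2+1)y_i+w_i$, and try the targets $(2k^2+1)W+j$ for $j=0,\dots,2k^2$. A subset meets target $j$ exactly when it solves the original instance and has $w$-weight $j$. If the original instance is solvable, then with probability at least $1/2$ one of the new instances has a unique solution.

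All outputs are checked, so there are no false positives. A constant number of repetitions now decides Subset Sum with bounded error in time $2^{4ck}\operatorname{poly}(k)=O(2^{c_1k})$. This contradicts (F3). ∎
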